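# Dimension-free tuning and the oracle property of adaptive group lasso in well-conditioned Gaussian linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Leng (2008) proved the oracle property of the adaptive group lasso for a fixed model and a tuning parameter of prescribed order. We let the number and sizes of the groups grow, and choose the tuning parameter by an information criterion with penalty $\kappa$ per degree of freedom. We assume Gaussian errors, a well-conditioned design, comparable group sizes, and a true model of dimension $o(n/\kappa)$. With least squares weights, the full dimension may be a fixed fraction of $n$. With a stable initial estimator and a search over sparse fits, it may be exponentially large. Under a signal condition, selection is consistent however slowly $\kappa$ diverges, so $\kappa$ need not reach the logarithm of the dimension.

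For least squares weights with exponent one, and groups of common size $m\ge2$ that is bounded or $o(\log q)$, the oracle property holds if and only if $\kappa\to\infty$ and $\sigma^2(\kappa m+\log q)^2\sum_{\beta_j\ne0}\|\beta_j\|^{-2}=o(n)$. Here $q$ is the number of irrelevant groups and $\sigma^2$ is the error variance. If instead $m\to\infty$ and $\log q=O(m)$, a large constant $\kappa$ can replace a diverging one.

## 1. Introduction

The lasso (Tibshirani, 1996) estimates and selects in one step, but in general it lacks the *oracle* property of Fan and Li (2001). Zou (2006) restored that property through data-dependent weights. Wang and Leng (2008) applied such weights to the group lasso of Yuan and Lin (2006), and proved the oracle property of the resulting adaptive group lasso (agLasso) in fixed dimension; see also Bach (2008) and Nardi and Rinaldo (2008). High-dimensional versions were given by Wei and Huang (2010) and Zhang and Xiang (2016). These theorems prescribe the order of the tuning parameter, whereas in practice it is chosen by a criterion such as AIC or BIC.

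In fixed dimension, criteria with a diverging penalty $\kappa$ are known to tune shrinkage estimators consistently (Wang et al., 2007; Zhang et al., 2010). In growing dimension $p$, the standard theory enlarges the penalty. Wang et al. (2009) take $\kappa/\log n\to\infty$, with $p<n$. Chen and Chen (2008) and Wang and Zhu (2011) use penalties of order at least $\log p$. Fan and Tang (2013), whose result is the closest to ours, require $\kappa/\log p\to\infty$ for Gaussian responses. Hui et al. (2015) instead let the penalty depend on the tuning parameter. The usual proof replaces the residual sum of squares by that of the least squares refit. It must then pay $\log p$, because the best irrelevant predictor improves the refit by that order.

We show that agLasso does not have to pay this price when the errors are Gaussian, the design is well conditioned and the group sizes are comparable. Under the size and signal conditions of Section 3, the probability of a wrong model is at most $Ce^{-c\kappa}+o(1)$, with constants free of the dimension. For least squares weights, strong signals and groups that are small relative to $\log p$, a lower bound of the same form holds for every such design. For weight exponent one and a common group size of at least two, we obtain necessary and sufficient conditions for the oracle property. They show that a penalty of order $\log p$ can destroy the oracle property where a smaller penalty retains it. Some of the papers above cover other likelihoods and penalty functions, which we do not treat.

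The reason is that an irrelevant factor enters the solution path with a zero coefficient. What it gains depends on the *gap* between its score and the next ones, and these gaps shrink as the scores grow. Lockhart et al. (2014) used this effect to test individual steps of the lasso path, and Boucheron and Thomas (2012) studied gaps in independent samples. We need to control the whole path at once, for correlated groups whose weights depend on the same errors. Our main tool is a gap inequality (Lemma 1), proved by a Gaussian change of variables in the manner of Ramer (1974). The comparison with the fit restricted to the true model follows Wainwright (2009).

Section 2 describes the estimator and the criterion. Section 3 states the results, and the Appendix proves them.

## 2. Adaptive group lasso

### 2.1. Model and notations

Consider
$$Y=\sum_{j=1}^pX_j\beta_j+\sigma\varepsilon=X\beta+\sigma\varepsilon,$$
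where $X_j$ is the $n\times d_j$ matrix of the $j$th factor. The relevant factors, those with $\beta_j\neq0$, form the set $S=\{1,\ldots,p_0\}$, with $p_0\ge1$. The other $q=p-p_0\ge1$ factors are irrelevant. Subscripts $a$ and $b$ refer to the relevant and irrelevant parts. Write $d=\sum_jd_j$, $d_0=\sum_{j\le p_0}d_j$ and $m=\max_jd_j$, and define
$$\Lambda=(m+\log q)^{1/2},\qquad \theta_j=\frac{\sqrt n\,\|\beta_j\|}{\sigma},\qquad \Theta_\gamma=\Big(\sum_{j\le p_0}\theta_j^{-2\gamma}\Big)^{1/2}.$$
Everything may depend on $n$, except the weight exponent $\gamma>0$ and a constant $M>1$. Positive constants $c,C$ depend only on $(M,\gamma)$ and may change from line to line.

Let $\beta^o$ be the least squares estimator under the true model, padded with zeros. An estimator $\hat\beta$ with selected set $\hat S$ has the *oracle property* if
$$P(\hat S=S)\to1\quad\text{and}\quad \sqrt n\,\|\hat\beta-\beta^o\|/\sigma\to_p0.\tag{2.1}$$
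Under our assumptions, (2.1) gives every standardized linear contrast of $\hat\beta_a$ the same normal limit as the oracle. In fixed dimension it implies the conclusions of Theorems 1–3 of Wang and Leng (2008).

### 2.2. The agLasso estimator

For $\lambda\ge0$, let $\hat\beta(\lambda)$ minimize
$$\tfrac12\|Y-X\beta\|^2+n\lambda\sum_{j=1}^pv_j^{-\gamma}\|\beta_j\|.\tag{2.2}$$
We treat two cases. The first uses the original weights of Wang and Leng (2008).

**Case (L).** Here $d\le(1-1/M)n$, and the eigenvalues of $X^\top X/n$ lie in $[1/M,M]$. We take $v_j=\|\tilde\beta_j\|$, where $\tilde\beta$ is the full least squares estimator. Every solution of (2.2) is a *candidate*.

**Case (H).** Here $q\to\infty$, and the candidates are the solutions with at most $N$ nonzero factors, where $p_0\le N\le q^{1-1/M}$ and $N\Lambda^2=o(n)$. The eigenvalues of $X_I^\top X_I/n$ lie in $[1/M,M]$ for every set $I$ of at most $N^*$ factors, where $N^*/N\to\infty$. We take $v_j=\|\tilde\beta_j\|+\tau$, with $\tau$ nonrandom and $1/M\le\sqrt n\,\tau/(\sigma\Lambda)\le M$. For all $Y,Y'$ in a set whose probability tends to one, the initial estimator satisfies
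$$\max_j\|\tilde\beta_j(Y)-\beta_j\|\le M\tau,\qquad \sqrt n\,\|\tilde\beta(Y)-\tilde\beta(Y')\|\le M\|Y-Y'\|.\tag{2.3}$$

Case (H) allows $\log p$ to grow like a power of $n$. Its eigenvalue assumption is the sparse Riesz condition used by Wei and Huang (2010), and the offset $\tau$ follows Candès et al. (2008). A group lasso with nonrandom penalty satisfies the second bound in (2.3) wherever it selects at most $N$ factors, because its fitted values are nonexpansive in $Y$. Bounds of the first kind are given by Lounici et al. (2011) under a coherence condition.

### 2.3. Tuning parameter selection

Let $\mathrm{RSS}(\lambda)=\|Y-X\hat\beta(\lambda)\|^2$. For $\kappa\ge1$, define
$$\mathrm{GIC}(\lambda)=\log\frac{\mathrm{RSS}(\lambda)}n+\frac{\kappa\,df(\lambda)}n,\qquad df(\lambda)=\sum_{j=1}^p\Big[I\{\hat\beta_j(\lambda)\ne0\}+(d_j-1)\frac{\|\hat\beta_j(\lambda)\|}{v_j}\Big].\tag{2.4}$$
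The tuned estimator $\hat\beta=\hat\beta(\hat\lambda)$ is any candidate that minimizes (2.4). In case (L), $df$ is that of Yuan and Lin (2006), and $\kappa=2$ and $\kappa=\log n$ give the AIC and BIC of Wang and Leng (2008).

## 3. Theoretical properties

We use the following conditions.

**(C1)** $X$ is nonrandom, $\varepsilon\sim N(0,I_n)$, $m\le M\min_jd_j$, $\kappa d_0=o(n)$, and case (L) or (H) holds.

**(C2)** $\Lambda^\gamma\Theta_\gamma\to0$ and $\kappa m\Theta_1^2\to0$.

**(C3)** Either $\kappa\to\infty$, or else $m\to\infty$, $\log q\le Mm$ and $\kappa\ge\kappa_0$. The constant $\kappa_0=\kappa_0(M,\gamma)$ is fixed in the proof of Theorem 1.

For $\gamma=1$, condition (C2) holds when $\min_{j\le p_0}\|\beta_j\|^2$ is of larger order than $\sigma^2p_0(\kappa m+\log q)/n$. Put
$$r_n=\Lambda^{1+\gamma}\Theta_\gamma+\kappa(m-1)\Theta_1 .$$

**Theorem 1** (*Estimation Consistency*). *Under (C1)–(C3), $\sqrt n\,\|\hat\beta-\beta^o\|/\sigma=O_p(r_n)$.*

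The first term of $r_n$ is the shrinkage needed to exclude the irrelevant factors. The second arises because $df$ rewards shrinking the relevant ones. We turn next to the selected model.

**Theorem 2** (*Selection Consistency*). *Assume (C1) and (C2).*

*(a) $P(\hat S\ne S)\le Ce^{-c\kappa}+o(1)$. Under (C3), $P(\hat S\neq S)\to0$.*

*(b) In case (L), let $\kappa$ be bounded and $r_n\to0$. If $m=o(\log q)$, then $P(\hat S\ne S)\ge ce^{-C\kappa}-o(1)$. If $m$ is bounded, then $\liminf P(\hat S\ne S)>0$.*

Part (a) applies to $\kappa=\log\log n$, for example, even when $p$ is exponentially large. In the setting of part (b), a bounded penalty can be consistent only if $m\to\infty$ and $\log q=O(m)$. This is the second alternative in (C3).

**Theorem 3** (*Oracle Property*). *Assume (C1).*

*(a) If (C3) holds, $r_n\to0$ and $\kappa\Theta_1^2\to0$, then $\hat\beta$ has the oracle property.*

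*(b) If any sequence of candidates has the oracle property, even one chosen with knowledge of $\beta$, then $\Lambda^{1+\gamma}\Theta_\gamma\to0$.*

*(c) Let $\gamma=1$ and $d_j=m\ge2$ for all $j$. Under (C3), $\hat\beta$ has the oracle property if and only if*
$$(\kappa m+\log q)\,\Theta_1\to0.\tag{3.1}$$
*In case (L) with $m$ bounded or $m=o(\log q)$, and without assuming (C3), $\hat\beta$ has the oracle property if and only if $\kappa\to\infty$ and (3.1) holds.*

For $\gamma\le1$ we have $m\Theta_1\le(\Lambda^{1+\gamma}\Theta_\gamma)^{1/\gamma}$. So for such $\gamma$, under (C1), whenever any tuning rule achieves the oracle property, every sufficiently slowly diverging $\kappa$ achieves it too.

Part (c) also measures the cost of the customary penalties. Suppose that $m$ and $\log q$ diverge at the same rate. A penalty of order $\log q$ then requires $(\log q)^2\Theta_1\to0$, whereas a large constant penalty requires only $(\log q)\Theta_1\to0$.

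## Appendix

We replace $X$ by $X/\sqrt n$ and $Y$ by $Y/\sigma$. We multiply all coefficients, $v_j$ and $\tau$ by $\sqrt n/\sigma$, and $\lambda$ by $(\sqrt n/\sigma)^{1+\gamma}$. Then $Y=X\beta+\varepsilon$ and $\|\beta_j\|=\theta_j$, and the penalty is $\lambda\sum_jw_j\|\beta_j\|$ with $w_j=v_j^{-\gamma}$. GIC changes only by a constant. Throughout, $n$ is large.

We use Kirszbraun's extension theorem, Rademacher's theorem and the area formula (Federer, 1969). We also use Gaussian concentration and the inequalities of Slepian and Sudakov (Ledoux and Talagrand, 1991).

In case (H), extend $\tilde\beta$ from the set in (2.3) to an $M$-Lipschitz map on $\mathbb R^n$. This alters the procedure with probability $o(1)$. In both cases the vector $(v_j)$ is then an $M$-Lipschitz function of $\varepsilon$.

Let $P_a$ be the projection onto the columns of $X_a$. For $j>p_0$, put
$$Z_j=(I-P_a)X_j,\quad U_j=Z_j^\top\varepsilon,\quad R_j=\max(\|U_j\|,v_j),\quad T_j=\min(\|U_j\|,v_j).$$
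Let $R=\max R_j$ and $T=\max T_j$. Chi-square tail bounds and (2.3) give $R=O_p(\Lambda)$, and $P(R\le C\Lambda)\to1$ if $q\to\infty$.

A set $I$ of irrelevant factors is *admissible* if we are in case (L), or if $|I|+p_0\le N^*$. For such sets the Schur complement $Z_I^\top Z_I$ has eigenvalues in $[1/M,M]$. In case (H), all sets of size $O(N)$ are admissible. In case (L), $\tilde\beta_b=(Z^\top Z)^{-1}Z^\top\varepsilon$, where $Z=(Z_j)_{j>p_0}$.

**Lemma 1.** *Let $L\ge1$ and $b\ge(8Lm)^{1/2}$, and let $\ell_0$ be a positive integer. Suppose that real functions $f_j(t,\varepsilon)$, for $j>p_0$ and $t\ge t_0$, satisfy the following for all $\varepsilon,\varepsilon'$:*

*(i) $t'-t\le f_j(t,\varepsilon)-f_j(t',\varepsilon)\le L(t'-t)$ for $t\le t'$;*

*(ii) $\|Z_I\|_{\rm op}^2\le L$ and $\|f_I(t,\varepsilon)-f_I(t,\varepsilon')\|\le L\|\varepsilon-\varepsilon'\|$ for $|I|\le4\ell_0$;*

*(iii) $f_j(t_0,\varepsilon)\le\|U_j\|-b$.*

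*Let $\varepsilon\sim N(0,I_n)$ and $z\ge0$. With probability at least $1-e^{-z}$, for all $t\ge t_0$ and $1\le|J|\le\ell\le\ell_0$,*
$$\|f_J^+(t)\|\le L\sqrt{|J|/\ell}\,\max_{|I|\le\ell}\|f_I^+(t)\|+C_L(\sqrt\ell+z)/b .$$
*Here $f^+$ is the positive part, and $C_L$ depends only on $L$.*

**Proof.** *Step 1: a Lipschitz vector field.* Fix $1\le k\le2\ell_0$ and $A>0$. Let $E$ be the set of $\varepsilon$ such that, for some $t\ge t_0$, the vector $x=f^+(t,\varepsilon)$ has sum $A$ and at most $k$ nonzero entries. This $t$ is unique. The set $E$ is the projection of a closed set, hence a countable union of compact sets.

Take $\varepsilon,\varepsilon'\in E$, with corresponding $(t,x)$ and $(t',x')$, and let $I$ be the union of the two supports. We can write
$$x_j-x_j'=\omega_j\{s_j(t'-t)+u_j\},\qquad u_j=f_j(t',\varepsilon)-f_j(t',\varepsilon'),$$
with $s_j\in[1,L]$, $\omega_j\in[0,1]$, and $\omega_j=0$ outside $I$. These differences sum to zero, so $|t'-t|(\sum\omega_j)^{1/2}\le\|u_I\|$ by the Cauchy–Schwarz inequality. Hence
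$$\|x-x'\|\le(1+L)\|u_I\|\le2L^2\|\varepsilon-\varepsilon'\|.$$

Put $\eta=1/(8L^3)$, $\hat u_j=U_j/\|U_j\|$ and $F(\varepsilon)=\eta\sum_jx_jZ_j\hat u_j$. By (iii), on $E$ we have $x_j\le\|U_j\|$, and $\|U_j\|>b$ whenever $x_j>0$. The first fact gives
$$\|x_j\hat u_j-x_j'\hat u_j'\|\le|x_j-x_j'|+2\|U_j-U_j'\|.$$
So $F$ is $\frac12$-Lipschitz on $E$, and $\varepsilon\mapsto\varepsilon-F(\varepsilon)$ is injective there. Also $\|F\|^2\le\eta\sum x_j\|U_j\|=\varepsilon^\top F$, and therefore
$$\varepsilon^\top F-\tfrac12\|F\|^2\ge\eta bA/2\quad\text{on }E .$$

*Step 2: change of variables.* Extend $x$ to a Lipschitz map on $\mathbb R^n$. Almost every point of $E$ is a density point of $E$ at which $F$ is differentiable and $\nabla x_j=0$ whenever $x_j=0$. At such a point $\|DF\|_{\rm op}\le\frac12$, and
$$DF=\eta\sum_{x_j>0}Z_j\hat u_j\nabla x_j^\top+\eta\sum_{x_j>0}\frac{x_j}{\|U_j\|}Z_j(I-\hat u_j\hat u_j^\top)Z_j^\top .$$
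The first term has rank at most $k$. The second is positive semidefinite, with trace at most $\eta LmA/b\le\eta bA/8$. So the singular values of $DF$ sum to at most $k/2+\eta bA/8$. By Weyl's inequality, so do the moduli of its eigenvalues.

Since $|1-\mu|\ge e^{-2|\mu|}$ for $|\mu|\le\frac12$, we get $|\det(I-DF)|\ge e^{-k-\eta bA/4}$. With $\phi$ the standard normal density on $\mathbb R^n$, the area formula gives
$$1\ge\int_E\phi(\varepsilon-F(\varepsilon))\,|\det(I-DF)|\,d\varepsilon\ge P(E)\,e^{\eta bA/4-k}.$$
Take $A=A_k=4(2k+z)/(\eta b)$, so that $P(E)\le e^{-k-z}$, and sum over $k$. With probability at least $1-e^{-z}$, every $f^+(t)$ with at most $k\le2\ell_0$ nonzero entries has sum less than $A_k$. Indeed, a larger sum could be reduced to $A_k$ by increasing $t$.

*Step 3: gaps.* Work on this event. Let $t_j=\inf\{t\ge t_0:f_j(t)\le0\}$, so that $(t_j-t)^+\le f_j^+(t)\le L(t_j-t)^+$. Order these points as $t_{(1)}\ge t_{(2)}\ge\cdots$, padding the list with $t_0$.

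Step 2 at $t=t_{(2i)}$ gives $i(t_{(i)}-t_{(2i)})\le A_{2i}$ for $i\le\ell_0$. Summing along $i,2i,4i,\ldots$ yields
$$t_{(i)}-t_{(\ell)}\le C_L\{1+\log(\ell/i)+z/i\}/b,\qquad i\le\ell .$$
These $\ell$ differences have Euclidean norm at most $C_L(\sqrt\ell+z)/b$. With $u=(t_{(\ell)}-t)^+$, it follows that $\|f_J^+(t)\|\le L\sqrt{|J|}\,u+C_L(\sqrt\ell+z)/b$. Finally, $\sqrt\ell\,u\le\max_{|I|\le\ell}\|f_I^+(t)\|$. □

**Lemma 2.** *Assume (C1). There are constants $C_1\ge1\ge c_1>0$ such that, for every $L_0\ge1$, the following holds for each fixed integer $K\ge K_0(L_0,M)$. With probability at least $1-Ce^{-Km/2}-o(1)$, every integer $y\ge Km$ (in case (H), every such $y\ge M^{-1}\log q$) satisfies:*

*(a) $\sum_{j>p_0}R_j^2I\{R_j^2>C_1y\}\le qe^{-2y}$;*

*(b) if $y\le1+\log q$, then $T_j\ge c_1\sqrt y$ for at least $L_0qe^{1-y}$ irrelevant factors.*

*Moreover $\Lambda/T=O_p(1)$, and $P(T\ge c\Lambda)\to1$ if $m=o(\log q)$.*

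**Proof.** *Case (L).* Both $\|U_j\|^2$ and $v_j^2$ are stochastically at most $M\chi_m^2$. So for large $C_1$ and all $y\ge m$, each summand in (a) has mean at most $e^{-3y}$. By Markov's inequality, (a) fails with probability at most $e^{-y}$.

For (b), put $\psi_j=\min\{1,(T_j-c_1\sqrt y)^+\}$. The count in (b) is at least $\|\psi\|^2$. The norm $\|\psi\|$ is $C$-Lipschitz in $\varepsilon$, so its variance is at most $C$. The first coordinates of $U_j$ and $\tilde\beta_j$ have covariance $1$ and variances at least $1/M$. For small $c_1$, Slepian's inequality gives
$$\mathbb E\|\psi\|^2\ge q\,P\{N(0,1)\ge\sqrt M(c_1\sqrt y+1)\}^2\ge cqe^{-y/2}=:\mu .$$
Here $\mu\ge ce^{y/2-1}$. For large $K_0$ we thus have $(\mathbb E\|\psi\|)^2\ge\mu/2$ and $L_0qe^{1-y}\le\mu/8$. By Chebyshev's inequality, (b) fails with probability at most $C/\mu\le Ce^{-y/2}$. Now sum over $y$.

*Case (H).* Here $\Lambda^2\le(M+1)y$. For large $C_1$, all the sums in (a) therefore vanish on $\{R\le C\Lambda\}$.

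For (b), note that $v_j\ge\Lambda/M\ge\sqrt y/M$. Form as many disjoint blocks of $\lceil q^{1/(2M)}\rceil$ irrelevant factors as possible. The first columns of the $Z_j$ have norms at most $\sqrt M$ and mutual distances at least $\sqrt{2/M}$. By Sudakov's inequality and concentration, each block has $\max\|U_j\|\ge c\sqrt{\log q}$ with probability $1-o(1)$, uniformly over blocks. By Markov's inequality, at least half of the blocks do so with probability $1-o(1)$. Their number exceeds $eL_0q^{1-1/M}$, which proves (b) for small $c_1$.

*The claims about $T$.* If $m=o(\log q)$, use (b) with $y=\lceil\log q\rceil$ and $K$ arbitrarily large. If $\log q=O(m)$, use a single factor. Its $\|U_j\|^2$ is stochastically at least $\chi^2_{d_j}/M$. The same holds for $v_j^2$ in case (L), and $v_j\ge\Lambda/M$ in case (H). A subsequence argument completes the proof. □

We next describe the solution path, assuming (C1) and the following weaker form of (C2):
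$$\Lambda^\gamma\Theta_\gamma\to0,\qquad m\Theta_1^2\to0.\tag{A.1}$$
In particular $\Lambda=o(\theta_{\min})$, where $\theta_{\min}=\min_{j\le p_0}\theta_j$. With probability tending to one, for all $j\le p_0$ and all candidates,
$$\theta_j/2\le v_j\le2\theta_j,\quad\|\beta_j^o-\beta_j\|\le\theta_j/2,\quad\|\varepsilon\|^2\le2n,\quad \mathrm{RSS}\ge cn.\tag{A.2}$$
The first two bounds follow from (2.3) and from Chebyshev's inequality, whose total failure probability is at most $Cm\Theta_1^2$. For the last bound in case (L), RSS is at least a $\chi^2_{n-d}$ variable. In case (H), a union bound shows that the projections of $\varepsilon$ onto all sets of $2N$ factors have squared norm $O_p(N\Lambda^2)=o_p(n)$, uniformly.

Let $\check\beta(\lambda)$ be the minimizer subject to $\beta_b=0$, with penalty levels $a_j=\lambda\max(v_j,\theta_j/2)^{-\gamma}$. These levels equal $\lambda w_j$ on (A.2). The residual of this fit is
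$$\check r=(I-P_a)\varepsilon+\delta,\qquad\delta=X(\beta^o-\check\beta),$$
and $\delta=0$ at $\lambda=0$. For $j\le p_0$, the vector $X_j^\top\delta$ is $a_j$ times a subgradient of the norm at $\check\beta_j$.

Compare two such fits, with inputs $(a,\varepsilon)$ and $(a',\varepsilon')$, and put $\zeta=\check\beta-\check\beta'$. Monotonicity of subgradients gives $(X\zeta)^\top(\delta-\delta')\ge-\|a-a'\|\,\|\zeta\|$. Since $\delta-\delta'=P_a(\varepsilon-\varepsilon')-X\zeta$, we obtain
$$\|\delta-\delta'\|\le2\|P_a(\varepsilon-\varepsilon')\|+\sqrt M\|a-a'\|.$$
Consequently,
$$\begin{aligned}\|\delta(\lambda,\varepsilon)-\delta(\lambda',\varepsilon)\|&\le C\Theta_\gamma|\lambda-\lambda'|,\\ \|\delta(\lambda,\varepsilon)-\delta(\lambda,\varepsilon')\|&\le2\|P_a(\varepsilon-\varepsilon')\|+C\lambda\theta_{\min}^{-1-\gamma}\|\varepsilon-\varepsilon'\|.\end{aligned}\tag{A.3}$$

For $j>p_0$, define
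$$g_j(\lambda)=\|X_j^\top\check r\|-\lambda w_j=\|U_j+X_j^\top\delta(\lambda)\|-\lambda w_j.$$
We have $R^\gamma\Theta_\gamma=o_p(1)$. Whenever this quantity is below a small constant, (A.3) gives
$$g_j(0)=\|U_j\|,\qquad \tfrac12w_j(\lambda'-\lambda)\le g_j(\lambda)-g_j(\lambda')\le2w_j(\lambda'-\lambda)\quad(\lambda\le\lambda').\tag{A.4}$$
Let $\lambda_*$ be the largest of the zeros of the $g_j$, and put $D_*=\|\check\beta(\lambda_*)-\beta^o\|$. Then
$$T^{1+\gamma}/2\le\lambda_*\le2R^{1+\gamma},\qquad D_*\le CR^{1+\gamma}\Theta_\gamma=o_p(\Lambda).\tag{A.5}$$

For a given candidate, let $J$ be its set of selected irrelevant factors, and let $df_b\ge|J|$ be their contribution to $df$. Also put
$$\Delta=\hat\beta(\lambda)-\check\beta(\lambda),\qquad B=\|\hat\beta_b(\lambda)\|,\qquad\Gamma=\sum_{j\in J}\|U_j\|\,\|\hat\beta_j(\lambda)\|.$$

**Lemma 3.** *Under (C1) and (A.1), the following hold with probability tending to one.*

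*(a) For $\lambda\ge\lambda_*$, the only candidate is $\check\beta(\lambda)$. Also $\theta_j/4\le\|\check\beta_j(\lambda_*)\|\le2\theta_j$ for $j\le p_0$, and $\mathrm{RSS}(\lambda_*)\le3n$.*

*(b) Every candidate with $\lambda<\lambda_*$ has $J\ne\emptyset$ and satisfies, for all admissible $I$,*
$$B\le\|\Delta\|\le M\|g_J^+\|,\quad\|g_I^+\|\le M\|\Delta\|,\quad\|\Delta\|\le M^2B,\quad B^2\le M\Gamma.\tag{A.6}$$
*Moreover, for some $\rho=o_p(1)$ that does not depend on the candidate,*
$$2\lambda\sum_{j\in J}w_j\|\hat\beta_j\|-\rho\Lambda B\le\mathrm{RSS}(\lambda_*)-\mathrm{RSS}(\lambda)\le2\Gamma+\rho\Lambda B,\tag{A.7}$$
$$|df(\lambda)-df(\lambda_*)-df_b|\le\rho\Lambda B.\tag{A.8}$$

**Proof.** The fit $\check\beta(\lambda)$ satisfies the optimality conditions of the full problem exactly when all $g_j(\lambda)\le0$, that is, when $\lambda\ge\lambda_*$. All minimizers have the same fitted values, so the eigenvalue bounds allow at most one candidate for each $\lambda$. Together with (A.2), (A.5) and $\Lambda^2=O(n)$, this proves (a). It also shows that $J\neq\emptyset$ in (b).

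Let $\hat r=\check r-X\Delta$ be the residual of the candidate. In the identity $\|X\Delta\|^2=\sum_j\Delta_j^\top X_j^\top(\check r-\hat r)$, the relevant terms are nonpositive by monotonicity of subgradients. Since $g_j^+\le\|U_j\|$,
$$\|\Delta\|^2/M\le\|X\Delta\|^2\le\sum_{j\in J}g_j^+\|\hat\beta_j\|\le\min(\|g_J^+\|B,\ \Gamma).$$
Also $\|X_j^\top\hat r\|\le\lambda w_j$ gives $g_j^+\le\|X_j^\top X\Delta\|$. These two facts imply (A.6).

Apply (A.4) to a factor whose zero is $\lambda_*$. With (A.6), this gives $\lambda_*-\lambda\le CR^\gamma B$. By (A.3), $\|\delta(\lambda_*)-\delta(\lambda)\|\le CB$. Both $\|\delta(\lambda)\|$ and $\lambda\|w_a\|$ are $o_p(\Lambda)$, uniformly in $\lambda\le\lambda_*$. Hence $\mathrm{RSS}(\lambda_*)-\|\check r\|^2=o_p(\Lambda)B$. Now (A.7) follows from
$$\|\check r\|^2-\|\hat r\|^2\le2\check r^\top X\Delta\le2\Gamma+2\|\delta\|\,\|X\Delta\|,$$
$$\|\check r\|^2-\|\hat r\|^2\ge2\hat r^\top X\Delta\ge2\lambda\sum_{j\in J}w_j\|\hat\beta_j\|-2\lambda\|w_a\|\,\|\Delta\|.$$

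By (a) and (A.2), the term of $df$ belonging to a relevant factor changes by at most $4d_j\|\hat\beta_j(\lambda)-\check\beta_j(\lambda_*)\|/\theta_j$. These changes sum to at most $Cm\Theta_1B$. Since $m\Theta_1=o(\Lambda)$, (A.8) follows. □

**Lemma 4.** *Assume (C1) and (A.1), and fix an integer $K\ge K_0(M,\gamma)$. With probability at least $1-Ce^{-cK}-o(1)$, every candidate with $\lambda<\lambda_*$ satisfies*
$$\Gamma+\Lambda B\le CK\,df_b.\tag{A.9}$$
*If $m\to\infty$ and $\log q\le Km$, the probability tends to one.*

**Proof.** Fix an integer $L_0>8M^4C_1/c_1^2$, and work on the events of Lemmas 2 and 3. Write $k=|J|$. In case (H) we have $\log(q/k)\ge M^{-1}\log q$, so Lemma 2 covers every $y$ used below.

*Case 1: $k\ge qe^{-Km}$.* Put $s=(C_1Km)^{1/2}$ and $\Gamma'=\sum_{j\in J}\max(R_j,s)\|\hat\beta_j\|$. Then $\Gamma'\ge\max(\Gamma,sB)$. Lemma 2(a) with $y=Km$ gives
$$\Gamma'\le s\sum_{j\in J:\,R_j\le s}\|\hat\beta_j\|+\sqrt k\,B.$$
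If all $d_j\ge2$, then $s\le s^2/v_j\le CK(d_j-1)/v_j$ in this sum, so the first term is at most $CK\,df_b$. Otherwise $m\le M$, and the first term is at most $C\sqrt{Kk}\,B$.

As $B^2\le M\Gamma'$, in either situation $\Gamma'\le CK\,df_b+C\sqrt{Kk\Gamma'}$. Hence $\Gamma'\le CK\,df_b$. Finally $\Lambda^2\le m+Km+\log k\le2s^2+k$, so $\Lambda B\le C\Gamma'+\sqrt{Mk\Gamma'}$. This proves (A.9).

If $\log q\le Km$, no other case occurs, and the last assertion of the lemma follows from Lemma 2.

*Case 2: $k<qe^{-Km}$.* Put $y=\lceil\log(q/k)\rceil$ and $k_y=qe^{-y}$. Then
$$Km<y\le1+\log q\le\Lambda^2,\qquad k_y\le k<ek_y.$$
Call a factor *large* if $R_j^2>C_1y$. By Lemma 2(a), the large factors have $\sum R_j^2\le k/y$. Hence $\|g_J^+\|^2\le\|U_J\|^2\le2C_1yk$. We claim that
$$\|g_J^+\|\le CK\sqrt{k/y}.\tag{A.10}$$
The claim implies (A.9), because $B\le M\|g_J^+\|$, $\Gamma\le\|U_J\|B$ and $\Lambda^2\le m+y+\log k\le3yk$.

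Let $\lambda_-=(c_1\sqrt y)^{1+\gamma}/4$ and $\lambda_+=2(C_1y)^{(1+\gamma)/2}$. Suppose that $\lambda<\lambda_-$. By Lemma 2(b) and (A.4), there are $L_0k$ factors with $g_j\ge c_1\sqrt y/2$. Then (A.6) gives $L_0kc_1^2y/4\le2M^4C_1yk$, contrary to the choice of $L_0$. If $\lambda>\lambda_+$, then (A.4) shows that only large factors have $g_j>0$, so (A.10) holds.

It remains to treat $\lambda\in[\lambda_-,\lambda_+]$. Choose $c_2\in(0,1]$ with $c_1^{1+\gamma}c_2^{-\gamma}\ge8\sqrt{C_1}$. Define $\bar g_j$ like $g_j$, but with $v_j$ replaced by its nearest point in $[c_2\sqrt y,\sqrt{C_1y}]$. Since $y^{\gamma/2}\Theta_\gamma\to0$ uniformly in $y\le\Lambda^2$, relation (A.4) holds for $\bar g_j$ and its modified weight, for every $\varepsilon$.

For a factor that is not large, $\bar g_j^+=g_j^+$: either $v_j$ is unchanged, or both positive parts vanish by the choice of $c_2$. For a large factor, both lie in $[0,R_j]$. Thus
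$$\|\bar g^+-g^+\|\le\sqrt{k/y}.\tag{A.11}$$

Put $t=\lambda(C_1y)^{-\gamma/2}/2$ and $f_j(t)=\bar g_j(\lambda)$, and continue $f_j$ with slope $-1$ beyond the image of $\lambda_+$. Let $t_0=b$ be the image of $\lambda_-$, which is a constant multiple of $\sqrt y$. Conditions (i) and (iii) of Lemma 1 follow from (A.4). Condition (ii) holds on admissible sets by (A.3), because
$$\lambda_+\theta_{\min}^{-1-\gamma}\to0,\qquad\lambda_+\gamma(c_2\sqrt y)^{-1-\gamma}\le C.$$
The resulting $L$ depends only on $(M,\gamma)$. As $y>Km$, we have $b^2\ge8Lm$ once $K_0$ is large.

Let $L_1=\lceil4M^4L^2\rceil$. Apply Lemma 1 with $\ell_0=\lceil eL_1k_y\rceil$ and $z=K\sqrt{k_y}$, once for each possible $y$. In case (H), $\ell_0=O(N)$, so the sets involved are admissible. The numbers $k_y$ exceed $1/e$ and lie in a geometric progression of ratio $e$. Hence the total failure probability is at most $\sum_ye^{-K\sqrt{k_y}}\le Ce^{-cK}$.

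With $\ell=L_1k$, Lemma 1, (A.11) and (A.6) give
$$\|g_J^+\|\le LL_1^{-1/2}M^2\|g_J^+\|+CK\sqrt{k/y}\le\tfrac12\|g_J^+\|+CK\sqrt{k/y}.$$
This proves (A.10). □

**Proof of Theorem 1.** We first use only (C1) and (C2). Fix $K\ge K_0$, and combine (A.7)–(A.9) with $\mathrm{RSS}\ge cn$. With the probability stated in Lemma 4, every candidate with $\lambda<\lambda_*$ satisfies
$$n\{\mathrm{GIC}(\lambda)-\mathrm{GIC}(\lambda_*)\}\ge(\kappa/2-C_2K)\,df_b,$$
where $C_2=C_2(M,\gamma)$. The right side is positive if $\kappa\ge3C_2K$.

Take $K=\min\{\lfloor\kappa/(3C_2)\rfloor,K'\}$, and let the fixed integer $K'$ be arbitrarily large. Enlarging $C$ to cover small $\kappa$, we obtain
$$P(\hat\lambda<\lambda_*)\le Ce^{-c\kappa}+o(1).\tag{A.12}$$
For the second alternative of (C3), take $K=\lceil\max(K_0,M)\rceil$ and define $\kappa_0=3C_2K$. By the last assertion of Lemma 4, $P(\hat\lambda<\lambda_*)\to0$ under that alternative as well.

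Now suppose that $\hat\lambda\ge\lambda_*$ on the event of Lemma 3, and put $D=\|\hat\beta-\beta^o\|$. By the definition of $\hat\lambda$,
$$n\log\frac{\mathrm{RSS}(\hat\lambda)}{\mathrm{RSS}(\lambda_*)}\le\kappa\{df(\lambda_*)-df(\hat\lambda)\}\le4\kappa d_0=o(n).$$
So $\mathrm{RSS}(\hat\lambda)\le Cn$, and therefore
$$\mathrm{RSS}(\hat\lambda)-\mathrm{RSS}(\lambda_*)\le C\kappa\{df(\lambda_*)-df(\hat\lambda)\}^+.$$
The left side is at least $D^2/M-MD_*^2$. By (A.2), at most $4\Theta_1^2D^2$ relevant factors are omitted. Thus
$$df(\lambda_*)-df(\hat\lambda)\le4\Theta_1^2D^2+2(m-1)\Theta_1(D+D_*).\tag{A.13}$$
Since $\kappa\Theta_1^2\to0$, solving the resulting quadratic inequality gives
$$D\le C\{D_*+\kappa(m-1)\Theta_1\}.\tag{A.14}$$
The theorem follows from (A.5). □

**Proof of Theorem 2.** (a) If $\hat\lambda\ge\lambda_*$, no irrelevant factor is selected. By (A.14), $D/\theta_{\min}\le o_p(1)+C\kappa m\Theta_1^2=o_p(1)$. So, outside an event of probability $o(1)$, no relevant factor is omitted either. Now use the bounds on $P(\hat\lambda<\lambda_*)$ just proved.

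(b) As $r_n\to0$, both $D$ and $D_*$ are $o_p(1)$ on $\{\hat\lambda\ge\lambda_*\}$. On that event, (A.13) gives $n\{\mathrm{GIC}(\hat\lambda)-\mathrm{GIC}(\lambda_*)\}\ge-o_p(1)$. Recall that $\mathrm{RSS}(\lambda_*)\le3n$. It is therefore enough to find, with the stated probability, some $\lambda<\lambda_*$ such that
$$\tfrac13\{\mathrm{RSS}(\lambda_*)-\mathrm{RSS}(\lambda)\}\ge1+\kappa\{df(\lambda)-df(\lambda_*)\}^+.\tag{A.15}$$
By passing to subsequences, we may assume that $m$ and $q$ are both bounded, or that $m=o(\log q)$.

In the first situation take $\lambda=0$. The decrease in RSS is at least a $\chi^2_{d-d_0}$ variable. By (A.8), the increase in $df$ is $d-d_0+o_p(1)$. So (A.15) has probability bounded away from zero.

Now let $m=o(\log q)$. We create a gap by slightly inflating the first irrelevant factor to enter. Let $\Pi_j$ project onto the span of the columns of $Z_j$ and of the $j$th block of $Z(Z^\top Z)^{-1}$. It has rank at most $2m$, and $P_a\Pi_j=0$. The set
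$$G=\{\varepsilon:\ \max_j\|\Pi_j\varepsilon\|\le C\Lambda,\ T\ge c\Lambda\}$$
has probability tending to one. On $G$ we have $R\le C\Lambda$, relation (A.4) holds, and $c\Lambda^{1+\gamma}\le\lambda_*\le C\Lambda^{1+\gamma}$. Partition $G$ into sets $G_j$ according to the smallest $j$ with $g_j(\lambda_*)=0$.

Let $A\ge1$ be bounded, and put $\alpha=A/\Lambda^2$ and $h=A/\Lambda$. The constants below do not depend on $A$. For $\varepsilon\in G_j$, define $\varepsilon'=(I+\alpha\Pi_j)\varepsilon$ and $\lambda_0=\lambda_*(\varepsilon)$. Then $\|\varepsilon'-\varepsilon\|\le Ch$, so $R\le C\Lambda$ and (A.4) hold at $\varepsilon'$ too.

Both $U_j$ and $v_j$ are multiplied by $1+\alpha$. By (A.3), $\delta(\lambda_0)$ has norm $o(\Lambda)$ and changes by $o(h)$. At $\varepsilon$ we have $c\Lambda\le\lambda_0w_j\le2\|U_j\|\le C\Lambda$. Hence
$$g_j(\lambda_0,\varepsilon')\ge\alpha\lambda_0w_j(\varepsilon)-o(h)\ge ch.$$

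To bound all the $g_i$ from above, replace $v_i$ by $\max(v_i,c_3\Lambda)$. For small $c_3$, the resulting majorant of $g_i$ is nonpositive at $(\lambda_0,\varepsilon)$. The vector of majorants is $C$-Lipschitz in $\varepsilon$, as in Lemma 4. So $g_i(\lambda_0,\varepsilon')\le u_i$, for numbers $u_i\ge0$ with $\|u\|\le Ch$.

Take $\lambda=\lambda_0+c_4h\Lambda^\gamma$ with $c_4$ small. By (A.4),
$$g_j(\lambda,\varepsilon')\ge ch,\qquad g_i(\lambda,\varepsilon')\le u_i-ch\quad\text{for all }i>p_0.\tag{A.16}$$
Thus at most $C$ of the functions $g_i(\cdot,\varepsilon')$ have a zero as large as that of $g_j(\cdot,\varepsilon')$. It follows that any point lies in at most $C$ of the images $G_j'=(I+\alpha\Pi_j)G_j$. The map has determinant at least one, and $\|\varepsilon'\|^2-\|\varepsilon\|^2\le CA$. Therefore
$$P\Big(\bigcup_jG_j'\Big)\ge c\sum_jP(G_j')\ge ce^{-CA}P(G).$$

Consider the candidate at $(\lambda,\varepsilon')$, when $\varepsilon'$ also lies in the event of Lemma 3. By (A.16) and (A.6), $\lambda<\lambda_*(\varepsilon')$ and $ch\le B\le\|\Delta\|\le Ch$. Each $i\in J$ satisfies $g_i+\|X_i^\top X\Delta\|\ge0$. This gives $u_i+\|X_i^\top X\Delta\|\ge ch$, so $|J|\le C$. It also gives $\lambda w_i\le C\Lambda$, so $v_i\ge c\Lambda$. Hence $df_b\le C+CAm/\Lambda^2\le C$ for large $n$.

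Since every $\lambda w_i\ge c\Lambda$, (A.7) shows that RSS decreases by at least $cA-o_p(1)$. By (A.8), $df$ increases by at most $C+o_p(1)$. Taking $A$ to be a large constant multiple of $\kappa$ gives (A.15), with probability at least $ce^{-C\kappa}-o(1)$. □

**Proof of Theorem 3.** (a) The hypotheses imply (C2). Apply Theorems 1 and 2(a).

(b) Let $D=o_p(1)$ be the distance of the candidate from $\beta^o$. When the candidate selects $S$, its optimality conditions give
$$\lambda\|w_a\|\le MD,\qquad\lambda w_j\ge\|U_j\|-MD\quad(j>p_0).\tag{A.17}$$
Hence $\lambda\ge T^\gamma(T-MD)$. As $\Lambda/T=O_p(1)$ and $\Lambda\ge1$, we obtain $\Lambda^{1+\gamma}\|w_a\|=o_p(1)$.

Put $W^2=\sum_{j\le p_0}(\theta_j+\Lambda)^{-2\gamma}$ and $\pi_j=(\theta_j+\Lambda)^{-2\gamma}/W^2$. By Jensen's inequality,
$$\frac{\|w_a\|^2}{W^2}\ge\Big(\sum_{j\le p_0}\frac{\pi_jv_j}{\theta_j+\Lambda}\Big)^{-2\gamma}.$$
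The sum is $O_p(1)$. In case (L) this is because $\mathbb Ev_j\le\theta_j+\sqrt{Mm}$, and in case (H) it follows from (2.3). Thus $\Lambda^{1+\gamma}W\to0$. This forces $\theta_{\min}/\Lambda\to\infty$, so $W/\Theta_\gamma\to1$, which proves (b).

(c) Here (3.1) is equivalent to $r_n\to0$, and it implies $\kappa\Theta_1^2\to0$. So sufficiency follows from (a).

Conversely, suppose that $\hat\beta$ has the oracle property. By (b), $\Lambda^2\Theta_1\to0$, so (A.1) holds. With probability tending to one, $\hat\lambda\ge\lambda_*$ and $\|w_a\|\ge\Theta_1/2$. By (A.17), $\hat\lambda\|w_a\|=o_p(1)$.

Suppose that $\kappa(m-1)\Theta_1\ge c_0>0$ along a subsequence. For fixed $\eta\in(0,1)$, take $\lambda'=\eta/\|w_a\|$, which exceeds $\hat\lambda$ with probability tending to one. We have $\|\delta(\lambda')\|\le\sqrt M\eta$, so every relevant factor is selected at $\lambda'$. Then $\|X_a^\top\delta(\lambda')\|=\eta$, and so $\|\delta(\lambda')\|^2\ge\eta^2/M$.

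Write $H(\beta)=\sum_{j\le p_0}w_j\|\beta_j\|$. Comparing the objective function at $\check\beta(\lambda')$ and at $\beta^o$ gives
$$H(\beta^o)-H(\check\beta(\lambda'))\ge\frac{\|\delta(\lambda')\|^2}{2\lambda'}\ge\frac{\eta\|w_a\|}{2M}.$$
In contrast, $|H(\beta^o)-H(\hat\beta)|\le\|w_a\|D$ with $D=o_p(1)$. At both $\hat\lambda$ and $\lambda'$ we have $df=p_0+(m-1)H$. Hence, with probability tending to one,
$$n\{\mathrm{GIC}(\lambda')-\mathrm{GIC}(\hat\lambda)\}\le C\eta^2-\frac{c_0\eta}{8M}.$$
For small $\eta$ this is negative, which contradicts the definition of $\hat\lambda$. So $\kappa(m-1)\Theta_1\to0$, and (3.1) holds.

This argument did not use (C3). In case (L) with $m$ bounded or $m=o(\log q)$, Theorem 2(b) now excludes any subsequence along which $\kappa$ is bounded. Therefore $\kappa\to\infty$. □

## References

Bach, F.R., 2008. Consistency of the group lasso and multiple kernel learning. Journal of Machine Learning Research 9, 1179–1225.

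Boucheron, S., Thomas, M., 2012. Concentration inequalities for order statistics. Electronic Communications in Probability 17, no. 51.

Candès, E.J., Wakin, M.B., Boyd, S.P., 2008. Enhancing sparsity by reweighted $\ell_1$ minimization. Journal of Fourier Analysis and Applications 14, 877–905.

Chen, J., Chen, Z., 2008. Extended Bayesian information criteria for model selection with large model spaces. Biometrika 95, 759–771.

Fan, J., Li, R., 2001. Variable selection via nonconcave penalized likelihood and its oracle properties. Journal of the American Statistical Association 96, 1348–1360.

Fan, Y., Tang, C.Y., 2013. Tuning parameter selection in high dimensional penalized likelihood. Journal of the Royal Statistical Society, Series B 75, 531–552.

Federer, H., 1969. Geometric Measure Theory. Springer.

Hui, F.K.C., Warton, D.I., Foster, S.D., 2015. Tuning parameter selection for the adaptive lasso using ERIC. Journal of the American Statistical Association 110, 262–269.

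Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer.

Lockhart, R., Taylor, J., Tibshirani, R.J., Tibshirani, R., 2014. A significance test for the lasso. The Annals of Statistics 42, 413–468.

Lounici, K., Pontil, M., van de Geer, S., Tsybakov, A.B., 2011. Oracle inequalities and optimal inference under group sparsity. The Annals of Statistics 39, 2164–2204.

Nardi, Y., Rinaldo, A., 2008. On the asymptotic properties of the group lasso estimator for linear models. Electronic Journal of Statistics 2, 605–633.

Ramer, R., 1974. On nonlinear transformations of Gaussian measures. Journal of Functional Analysis 15, 166–187.

Tibshirani, R., 1996. Regression shrinkage and selection via the lasso. Journal of the Royal Statistical Society, Series B 58, 267–288.

Wainwright, M.J., 2009. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). IEEE Transactions on Information Theory 55, 2183–2202.

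Wang, H., Leng, C., 2008. A note on adaptive group lasso. Computational Statistics and Data Analysis 52, 5277–5286.

Wang, H., Li, B., Leng, C., 2009. Shrinkage tuning parameter selection with a diverging number of parameters. Journal of the Royal Statistical Society, Series B 71, 671–683.

Wang, H., Li, R., Tsai, C.-L., 2007. Tuning parameter selectors for the smoothly clipped absolute deviation method. Biometrika 94, 553–568.

Wang, T., Zhu, L., 2011. Consistent tuning parameter selection in high dimensional sparse linear regression. Journal of Multivariate Analysis 102, 1141–1151.

Wei, F., Huang, J., 2010. Consistent group selection in high-dimensional linear regression. Bernoulli 16, 1369–1384.

Yuan, M., Lin, Y., 2006. Model selection and estimation in regression with grouped variables. Journal of the Royal Statistical Society, Series B 68, 49–67.

Zhang, C., Xiang, Y., 2016. On the oracle property of adaptive group Lasso in high-dimensional linear models. Statistical Papers 57, 249–265.

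Zhang, Y., Li, R., Tsai, C.-L., 2010. Regularization parameter selections via generalized information criterion. Journal of the American Statistical Association 105, 312–323.

Zou, H., 2006. The adaptive lasso and its oracle properties. Journal of the American Statistical Association 101, 1418–1429.
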